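# Adaptive Scheduling of Unrelated Crowd Workers under Correlated Random Contacts with One Batch per Worker

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a requester who meets heterogeneous crowd workers at random times and must decide irrevocably, at each meeting, which tasks to hand over. The objective is the expected total weighted completion time. Existing constant-factor guarantees replace every contact delay by its mean. We allow the meeting times and service times to follow any discrete joint distribution that the requester cannot influence, and we compare with the optimal adaptive policy. We assume that each worker receives one batch, that feedback delays are additive, and that the last worker can take every task.

For this model we give a randomized $(1.314+\epsilon)$-approximation algorithm. It runs in polynomial time when the distribution is an explicit list of scenarios. When only a conditional simulator is available, it runs in quasi-polynomial time for fixed $\epsilon$ and polynomially bounded data. The main tool is a rounding scheme with ratio $1.314$ for workers that arrive online. No online scheme that preserves the fractional assignment probabilities can beat $3/2$. Even for deterministic contacts, our ratio improves on the $1.45$ known with contact delays and on the $1.3168+\epsilon$ of Tong and Xu for unrelated machines.

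## 1 Introduction

In a mobile social network, a requester can outsource sensing and computing tasks to the users it happens to meet. These crowd workers differ in how long they need for each task, and the requester does not control when it meets them. At every meeting it must weigh loading the present worker against waiting for a better one, who may come late or not at all.

Chen [1] recently gave a $1.45$-approximation algorithm for minimizing the total weighted completion time with unrelated crowd workers. In that result each random contact delay is replaced by its expectation, so the schedule can be fixed in advance. Real contacts follow daily rhythms and are correlated across workers, and under such contacts a fixed schedule can be worse than an adaptive one by any factor (Section 2). Stochastic and time-varying contacts, worker churn and dynamic task arrivals are left open in [1].

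This paper treats these features together. We keep the hand-over protocol of the online algorithm in [1]: a worker receives a single batch when it is met, and every result reaches the requester after an additive feedback delay. The contact process may have arbitrary correlations. The benchmark is the best policy that knows the distribution and the past, with no limit on its computation.

### 1.1 Related Work

Task assignment over opportunistic contacts was studied by Xiao *et al.* [2]. Chen [1] surveys later work and analyzes the online algorithm CosMOS of Zhang *et al.* against an omniscient scheduler. The bound stated there grows with the largest contact delay.

Without contact delays, the problem is weighted completion time on unrelated machines, which is APX-hard [3]. Independent rounding gives the ratio $3/2$ [4, 5]. Bansal *et al.* [6] first went below it. Later bounds include $1.45$ [7], $1.36+\epsilon$ [8] and $1.3168+\epsilon$ [9]; the last is the best published bound we know. For machine-dependent weights, Harris *et al.* [10] obtain $1.387$. All these algorithms round a fractional assignment that is known in full. We use the decomposition of the cost into Smith-order prefixes from [6]. Our lower bound for one prefix is close in spirit to the analyses of uniform Smith ratios in [11, 12].

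Approximation of the optimal online policy has been studied mainly for maximization problems such as matching [13]. Our rounding builds on two papers from that area:

- **Rescaling.** Naor *et al.* [14] round fractional matchings online after rescaling each fraction according to the mass its offline vertex has already received.
- **Pivotal sampling.** Braverman *et al.* [15] combine such a rescaling with pivotal sampling [16, 17] among the vertices that are still free.

Our scheme has the same outline as [15], with load-preserving steps as in [8, 18]. The requirement that every task be assigned, and the quadratic cost, call for a different rescaling and a new analysis.

For multistage stochastic covering with a simulator, the sampling methods of [19, 20] take time exponential in the number of stages. Cetin *et al.* [21] and Zhang and Jaillet [22] avoid this by evaluating an iterative method recursively, only at the histories that are needed. They allow an additive error proportional to the horizon. We use their recursive evaluation with a different iteration, because we need a multiplicative guarantee and must assign every task in every scenario.

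### 1.2 Our Contributions

All results concern the model of Section 2: contacts do not depend on the decisions, each worker receives one batch, feedback delays are additive, and the last worker can take every task.

- **Online rounding below $3/2$ (Theorem 3.2).** A fractional assignment that is fixed in advance but revealed one worker at a time can be rounded immediately, at an expected loss of a factor $1.314$. Every online scheme that preserves the assignment probabilities loses $3/2$ (Proposition 3.1).

- **Near-optimal fractional policies (Theorem 4.1).** A logarithmic number of price updates yields a fractional policy whose cost is at most $1+O(\epsilon)$ times that of the optimal adaptive policy.

- **A $(1.314+\epsilon)$-approximation of the optimal adaptive policy (Theorem 5.1).** The running time is polynomial for an explicit list of scenarios. With a conditional simulator it is quasi-polynomial for fixed $\epsilon$ and polynomially bounded data. To our knowledge, no constant ratio was known in this generality.

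**Table 1. Comparison with closely related work.**

| | Chen [1], offline | Tong and Xu [9] | This paper |
|---|---|---|---|
| Contacts | Replaced by their means | None | Random and correlated |
| Assignment | Fixed in advance | Fixed in advance | Chosen at each meeting |
| Benchmark | Best fixed schedule | Best fixed schedule | Best adaptive policy |
| Expected ratio | $1.45$ | $1.3168+\epsilon$ | $1.314+\epsilon$ |

### 1.3 Organization

Section 2 defines the model and a convex relaxation. Section 3 presents the online rounding, and Section 4 computes the fractional policy. Section 5 combines them, and Section 6 concludes. The appendices contain the proofs omitted from the main text.

## 2 Notation and Preliminaries

The requester has a set $\mathcal J$ of $n$ tasks with weights $w_j$ and holds $m$ meetings, each with a different crowd worker. Weights and service times are positive, and we scale them to be at least $1$.

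**Definition 1 (Contact process).** A *scenario* $\omega$ is a sequence of $m$ observations from a countable set, one per meeting. It is drawn from a distribution that does not depend on the requester's decisions. Its prefix $\omega_t$ of length $t$ is a *history*. Each history $v$ determines, for the worker just met:

- the set $\mathcal J_v\subseteq\mathcal J$ of tasks that may be handed over;
- the service times $p_{vj}$ for $j\in\mathcal J_v$;
- the delay $\Phi_v\ge0$, which is the meeting time plus the expected feedback delay given $v$.

We require $\mathcal J_v=\mathcal J$ at the last meeting.

A task that has not yet arrived is excluded from $\mathcal J_v$. A worker who leaves the network is represented by a meeting with $\mathcal J_v=\emptyset$. The last meeting may represent the requester's own device or a server, and it may be very slow.

A worker processes its batch sequentially. Non-increasing order of the Smith ratios $w_j/p_{vj}$ is optimal [23]; denote this order, with ties broken by index, by $\preceq_v$. As in [1], the feedback delay does not depend on the position of a task. The expected cost of handing over $S\subseteq\mathcal J_v$, given $v$, is therefore

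$$c_v(S)=\sum_{j\in S}w_j\Big(\Phi_v+\sum_{k\in S,\;k\preceq_v j}p_{vk}\Big).$$

**Definition 2 (Policy).** A *policy* chooses $S_t\subseteq\mathcal J_{\omega_t}$ as a function of $\omega_t$ and private random bits, so that $S_1,\dots,S_m$ always partition $\mathcal J$. Its cost is $E\sum_t c_{\omega_t}(S_t)$. The infimum over all policies is $OPT$.

Deterministic policies give the same infimum. We consider two forms of input:

- an *explicit list* of all scenarios with their probabilities;
- a *conditional simulator*, which returns an independent scenario conditioned on any given history.

With a simulator we are also given a number $U$ such that $E[c_\omega(\mathcal J)^2]\le U^2$, where $c_\omega(\mathcal J)$ is the cost of giving all tasks to the last worker. For an explicit list we take $U=\max_\omega c_\omega(\mathcal J)$. In both cases $n\le OPT\le U$. We call the data *polynomially bounded* if $U$ is polynomial in $n$ and $m$.

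Two examples explain the choice of benchmark. Both have one task of weight $1$, no feedback delay, and a large parameter $H$.

- *Fixed schedules can be arbitrarily bad.* Two workers have service time $1$. A uniformly random one is met at time $0$ and the other at time $H$. A fixed assignment costs more than $H/2$, whereas $OPT=1$.
- *No policy can approach an omniscient scheduler.* Worker 1 has service time $H$ and is met at time $0$. Worker 2 has service time $1$ and is met at time $H^2$ with probability $1/H$, and at time $1$ otherwise. Then $OPT\ge H$, whereas the omniscient cost is at most $3$.

We next extend $c_v$ to fractional batches. Fix $v$, omit it from the notation, and number the tasks of $\mathcal J_v$ as $1,\dots,n'$ in Smith order. Let $\sigma_k=w_k/p_k$, $\sigma_{n'+1}=0$ and $\Delta_k=(\sigma_k-\sigma_{k+1})/2\ge0$. Then

$$c(S)=\Phi\sum_{j\in S}w_j+\sum_k\Delta_k\,(P_k^2+Q_k),\qquad P_k=\sum_{j\in S,\,j\le k}p_j,\quad Q_k=\sum_{j\in S,\,j\le k}p_j^2. \tag{1}$$

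Write $a_+=\max\{a,0\}$ and $\gamma_\tau(p)=p^2+2\tau p+(p-\tau)_+^2$. For $x\ge0$ supported on $\mathcal J_v$, define

$$F_v(x)=\Phi\sum_jw_jx_j+\sum_k\Delta_k\,\sup_{\tau\ge0}\Big\{\sum_{j\le k}x_j\gamma_\tau(p_j)-\tau^2\Big\}. \tag{2}$$

**Lemma 2.1.** *The function $F_v$ is nonnegative, nondecreasing and convex. It satisfies $F_v(\mathbf 1_S)\le c_v(S)$ for $S\subseteq\mathcal J_v$, and $F_v(ax)\le a^2F_v(x)$ for $a\ge1$.*

Identity (1) and the lemma are proved in Appendix A.

## 3 Randomized Online Rounding

In this section the scenario is fixed, and we write $c_t$ and $F_t$ for the functions of meeting $t$. The input is a sequence of vectors $x_t\ge0$, each supported on the tasks allowed at meeting $t$, with $\sum_tx_{tj}\ge1$ for every $j$. The sequence does not depend on the random bits of the rounding. An *online rounding scheme* must choose $S_t$ before it sees any later meeting or vector.

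**Proposition 3.1.** *Suppose that an online rounding scheme satisfies $\Pr[j\in S_t]=x_{tj}$ on all inputs with $\sum_tx_{tj}=1$ for every $j$. Then for every $\alpha<3/2$ there is an input on which its expected cost exceeds $\alpha\sum_tF_t(x_t)$.*

The obstacle is a task that reaches its last chance. If it is still unassigned, the current worker must take it, whatever else that worker receives. We therefore assign the early part of each task slightly faster than $x$ prescribes, so that the late part is used less often.

Let $\lambda$ be the piecewise linear function on $[0,1]$ with the following breakpoints.

| $s$ | $0$ | $0.2$ | $0.25$ | $0.45$ | $0.71$ | $1$ |
|---|---|---|---|---|---|---|
| $\lambda(s)$ | $1.516$ | $1.371$ | $1.342$ | $1.295$ | $1.251$ | $1.251$ |

Its slopes increase, so it is convex. Let

$$\Lambda(r)=\int_0^r\lambda(s)\,ds,\qquad \rho=\Lambda(1)=1.313995.$$

The *Online Pivotal Rounding* (OPR) algorithm keeps two quantities for each task $j$. The indicator $A_j$ equals $1$ while $j$ is unassigned. The deterministic number $r_j$ will equal $\Pr[A_j=1]$.

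**Algorithm 1: The OPR Algorithm**

Initially $A_j=r_j=1$ for all $j$. At each meeting, with current vector $x$:

1. For each task $j$, define $r'_j$ by $\Lambda(r'_j)=(\Lambda(r_j)-\rho x_j)_+$. Let $y_j=r_j-r'_j$ and $h_j=y_j/r_j$, with $h_j=0$ if $r_j=0$.
2. Set $X_j\leftarrow h_jA_j$ for all $j$.
3. Scan the allowed tasks $j$ in Smith order. If $X_j\in(0,1)$ and an earlier task $i$ has $X_i\in(0,1)$:
   - let $a=\min\{p_i(1-X_i),\,p_jX_j\}$ and $b=\min\{p_iX_i,\,p_j(1-X_j)\}$;
   - let $\delta=a$ with probability $b/(a+b)$, and $\delta=-b$ otherwise;
   - set $X_i\leftarrow X_i+\delta/p_i$ and $X_j\leftarrow X_j-\delta/p_j$.
4. If a fractional entry $X_i$ remains, set it to $1$ with probability $X_i$ and to $0$ otherwise.
5. Hand over $\{j:X_j=1\}$. Set $A_j\leftarrow A_j-X_j$ and $r_j\leftarrow r'_j$ for all $j$.

**Theorem 3.2.** *On every input as above, OPR assigns each task exactly once, and for every meeting $t$,*

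$$E[c_t(S_t)]\le\rho\,F_t(x_t)\le1.314\,F_t(x_t).$$

Both results are proved in Appendix B. The proof of the theorem bounds each prefix in (1) separately. The load of a prefix varies for two reasons. First, the set of unassigned tasks is random; its indicators have nonpositive covariances. Second, step 3 may leave a fractional task in the prefix, but it leaves at most one, for all prefixes at once. The function $\lambda$ pays for both effects, task by task.

## 4 Computing a Fractional Policy

A *fractional policy* chooses $x_t\ge0$, supported on $\mathcal J_{\omega_t}$, as a function of $\omega_t$ and private random bits. It must satisfy $\sum_tx_{tj}\ge1$ for every task in every scenario.

We construct one by multiplicative price updates in the manner of [24]. Each task has a price in each scenario. In one round, every meeting selects a set of tasks that approximately maximizes its conditional expected price minus its cost. These selections are virtual, and several meetings may select the same task.

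Normally the number of rounds would grow with the number of times a task can be selected, which is $m$. Because meetings occur in sequence, we can withdraw a task once it has been selected $1/\epsilon$ times. A withdrawn task has already collected its price $1/\epsilon$ times, so little is lost.

Let $\epsilon\le1/10$ with $1/\epsilon$ an integer, and set

$$\eta=\epsilon^2,\qquad K=\lceil8\epsilon^{-3}\ln(U/\epsilon)\rceil,\qquad M=\lceil(me^{\eta K}/\epsilon)^2\rceil .$$

For a vector $\pi$, write $\pi(S)=\sum_{j\in S}\pi_j$. The *Capped Price Iteration* (CPI) algorithm defines a set $S^\ell(v)$ for every round $\ell$ and history $v$. With a simulator, only the sets that are needed are evaluated.

**Algorithm 2: The CPI Algorithm**

Let $z^1_j(\omega)=1$ for all $j$ and $\omega$. For $\ell=1,\dots,K$:

1. For a history $v$, let $\pi^\ell_j(v)$ be the conditional mean of $z^\ell_j(\omega)$ given $v$. For an explicit list, let $\hat\pi^\ell=\pi^\ell$. With a simulator, let $\hat\pi^\ell_j(v)$ be the average of $z^\ell_j$ over $M$ fresh scenarios conditioned on $v$.
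2. Let $R^\ell(v)$ consist of the tasks of $\mathcal J_v$ that lie in $S^\ell(u)$ for fewer than $1/\epsilon$ proper prefixes $u$ of $v$.
3. With $\hat\pi=\hat\pi^\ell(v)$, find $S=S^\ell(v)\subseteq R^\ell(v)$ such that
$$(1-\epsilon)\hat\pi(S)-c_v(S)\ge(1-\epsilon)\hat\pi(S')-(1+\epsilon)c_v(S')\quad\text{for all }S'\subseteq R^\ell(v). \tag{3}$$
4. Let $Y^\ell_j(\omega)=|\{t:j\in S^\ell(\omega_t)\}|$, and set
$$z^{\ell+1}_j(\omega)=z^\ell_j(\omega)\big(1+\eta(1-\epsilon-Y^\ell_j(\omega))\big).$$

At meeting $t$, output

$$x_{tj}=\frac{|\{\ell:j\in S^\ell(\omega_t)\}|}{(1-4\epsilon)K}.$$

If at the last meeting some task would have $\sum_tx_{tj}<1$, output $x_m=\mathbf 1_{\mathcal J}$ instead.

**Theorem 4.1.** *For every contact process in the sense of Definition 1, CPI is a fractional policy with*

$$E\sum_tF_{\omega_t}(x_t)\le\Big(\frac{1+3\epsilon}{(1-4\epsilon)^2}+\epsilon\Big)OPT .$$

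*For an explicit list, its running time is polynomial in the input size and $1/\epsilon$. With a conditional simulator, let $N=mU/\epsilon$. Then it makes $N^{O(\epsilon^{-4}\log N)}$ simulator calls, and its running time has the same bound up to a factor polynomial in the encoding length of a scenario.*

The proof is given in Appendix C. One inequality bounds both the average cost of the rounds and the expected final price. A task that is selected too rarely has a very large final price, so this event has small probability.

## 5 Approximating the Optimal Adaptive Policy

The final policy computes $x_t$ by CPI at each meeting and passes it to OPR.

**Theorem 5.1.** *For every contact process in the sense of Definition 1 and every $\epsilon\in(0,1/10]$, there is a randomized policy of cost at most $(1.314+\epsilon)OPT$ with the following expected running time.*

*(a) For an explicit list of scenarios, the time is polynomial in the input size and $1/\epsilon$.*

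*(b) With a conditional simulator, the time and the number of calls are $N^{O(\epsilon^{-4}\log N)}$, where $N=mU/\epsilon$, up to a factor polynomial in the encoding length of a scenario.*

*Proof.* CPI never examines which tasks were actually handed over. Conditioned on the scenario and on the samples of CPI, the vectors $x_t$ are therefore a fixed input to OPR. Theorems 3.2 and 4.1 bound the cost by $\rho(1+O(\epsilon))OPT$.

The only irrational quantity in OPR is $r'_j$. For $x_j>0$, consider the values of $r'_j$ obtained by replacing $x_j$ with a number in $[x_j,(1+\epsilon)x_j]$. Since $x_j\ge1/K$ and $\lambda\le2$, they form an interval that contains $0$ or has length at least $\epsilon/(2K)$. We use a multiple of $\epsilon/(2K)$ in this interval. This is an exact run of OPR on a vector between $x$ and $(1+\epsilon)x$, which costs a further factor of at most $(1+\epsilon)^2$ by Lemma 2.1. All probabilities are then rationals of polynomial length. Dividing $\epsilon$ by a constant completes the proof. ∎

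The random-contact model behind [1] is a special case of part (b) in discrete time. Suppose that worker $i$ is first met at an independent geometric time with mean $\phi_i$, and that its feedback delay also has mean $\phi_i$. Conditional simulation is immediate from memorylessness. The meeting time has second moment at most $2\phi_i^2$, so we may take

$$U=nw_{\max}\big((1+\sqrt{2m})\phi_{\max}+np_{\max}\big).$$

The offline model of [1] is the case of a single scenario with delays $2\phi_i$. Part (a) gives the following.

**Corollary 5.2.** *Scheduling unrelated crowd workers with deterministic contact delays, positive weights and positive service times admits a randomized polynomial-time algorithm with expected ratio $1.314+\epsilon$.*

None of the proofs of the upper bounds uses that a task has the same weight at every meeting. The theorem and the corollary thus also hold for weights $w_{vj}\ge1$ that depend on the worker or the history.

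## 6 Concluding Remarks

This paper gave a $(1.314+\epsilon)$-approximation of the optimal adaptive policy for unrelated crowd workers under correlated random contacts, in the one-batch model of Definition 1. The key step is an online rounding scheme that beats $3/2$ by deliberately changing the assignment probabilities.

Several limitations remain. First, both our policy and the benchmark give each worker one batch, and the feedback delay is independent of the processing order. Repeated hand-overs would couple the costs of different meetings. Second, the running time with a simulator is quasi-polynomial with a large exponent, so that result is theoretical. We do not obtain polynomial time even for independent geometric contacts. Third, the polynomial-time guarantee refers to the listed distribution itself, and it says nothing about a process from which the list was merely sampled. Finally, we do not claim that $1.314$ is the best ratio for online rounding.

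## Appendix A: Proofs for Section 2

*Proof of (1).* The increment $(P_k^2+Q_k)-(P_{k-1}^2+Q_{k-1})$ equals $2p_kP_k$ if $k\in S$, and $0$ otherwise. Summation by parts gives

$$\sum_k\Delta_k(P_k^2+Q_k)=\sum_{k\in S}\sigma_kp_kP_k=\sum_{k\in S}w_kP_k. \qquad ∎$$

*Proof of Lemma 2.1.* Each supremum in (2) is finite and is taken over nondecreasing affine functions of $x$. The choice $\tau=0$ shows that it is nonnegative. This gives the first three properties.

Next, for every $\tau\ge0$,

$$(P_k-\tau)^2\ge\sum_{j\in S,\,j\le k}(p_j-\tau)_+^2 .$$

Indeed, if the right side is positive, then $P_k-\tau\ge\sum_{j\in S,\,j\le k}(p_j-\tau)_+$. Since $P_k^2=2\tau P_k-\tau^2+(P_k-\tau)^2$, we obtain

$$P_k^2+Q_k\ge\sum_{j\in S,\,j\le k}\gamma_\tau(p_j)-\tau^2 .$$

By (1), this gives $F_v(\mathbf 1_S)\le c_v(S)$.

Finally, $\gamma_{a\tau}(p)\le a\gamma_\tau(p)$ for $a\ge1$, term by term. Substituting $a\tau$ for $\tau$ in the definition of $F_v(ax)$ gives $F_v(ax)\le a^2F_v(x)$. ∎

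## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 3.1

Take $n=k^2$ tasks of weight $1$, three workers and no delays. All service times equal $1$ on workers 1 and 3, and $H$ on worker 2. Let $T$ be a uniformly random set of $k$ tasks. Set $x_{1j}=1-1/k$ for every $j$, and put the remaining $1/k$ on worker 2 if $j\in T$ and on worker 3 otherwise.

The vector $x_2$ is an average of singletons, so Lemma 2.1 gives $\sum_tF_t(x_t)\le H+2n^2$.

Let $B$ be the set of tasks not given to worker 1. It is independent of $T$, and $E|B|=k$. A task of $T$ is never given to worker 3, so worker 2 receives $Z=|B\cap T|$ tasks. We have $EZ=1$, and by Jensen's inequality,

$$E[Z(Z-1)]=\frac{k(k-1)}{n(n-1)}\,E\big[|B|(|B|-1)\big]\ge\frac{k-1}{k+1}.$$

For some fixed $T$, the expected cost $H\cdot E[Z(Z+1)/2]$ of worker 2 is thus at least $H\big(1+\frac{k-1}{2(k+1)}\big)$. Choosing $k$ large and then $H$ large proves the claim. ∎

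### B.2 Correlation Properties

**Lemma B.1.** *Fix a meeting and condition on the vector $A$ at its start.*

*(i) In steps 3 and 4, each $X_j$ is a martingale in $[0,1]$, and integral entries never change.*

*(ii) After task $k$ is scanned, at most one of $X_1,\dots,X_k$ is fractional, and $\sum_{j\le k}p_jX_j$ has its initial value.*

*(iii) The final entries are integral, and $E[X_iX_j\mid A]\le h_iA_i\,h_jA_j$ for $i\ne j$.*

*Proof.* An update in step 3 has $E\delta=0$, keeps both entries in $[0,1]$, makes at least one of them integral, and preserves $p_iX_i+p_jX_j$. The updates up to the scan of task $k$ involve only tasks $1,\dots,k$. Step 4 preserves the mean. This proves (i), (ii) and integrality.

An update that changes both $X_i$ and $X_j$ changes their product in expectation by $-E[\delta^2]/(p_ip_j)\le0$. Any other update preserves the expected product. This proves (iii). ∎

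**Lemma B.2.** *At the start of every meeting and after the last one, $EA_j=r_j$ and $E[A_iA_j]\le r_ir_j$ for $i\ne j$. At each meeting, task $j$ is handed over with probability $y_j$.*

*Proof.* The claims on $A$ hold initially. Suppose that they hold at the start of a meeting, and let $A'=A-X$ be the vector at its end. By Lemma B.1,

$$E[A'_j\mid A]=(1-h_j)A_j,\qquad E[A'_iA'_j\mid A]\le(1-h_i)(1-h_j)A_iA_j .$$

Take expectations and use $(1-h_j)r_j=r'_j$. Also $EX_j=h_jr_j=y_j$. ∎

### B.3 The Cost of One Prefix

For $0<p\le1$, let $\psi_p\equiv0$ on $[0,1]$. For $p\ge1$, let

$$\psi_p(h)=p^2h(1-h)-g(1-g),\qquad g=\min\{ph,\ p(1-h),\ 1/2\}. \tag{4}$$

The two definitions agree at $p=1$.

For $p\ge1$, the function equals $p^2h(1-h)-\frac14$ on $[\frac1{2p},1-\frac1{2p}]$. Outside this interval it follows the tangent lines $p(p-1)h$ and $p(p-1)(1-h)$. Hence, for all $p>0$, the function $\psi_p$ is concave and nonnegative, vanishes at $0$ and $1$, and satisfies

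$$p^2h(1-h)\le\tfrac14+\psi_p(h). \tag{5}$$

**Lemma B.3.** *Fix a meeting and an index $k$, and measure the service times in any unit. With all sums over $j\le k$, the batch chosen by OPR satisfies*

$$E[P_k^2+Q_k]\le\Big(\sum_jy_jp_j\Big)^2+\frac14+\sum_j\Big(y_jp_j^2(1+h_j-y_j)+r_j\psi_{p_j}(h_j)\Big).$$

*Proof.* The updates of $X$ do not depend on the unit. Let $W=\sum_jp_jh_jA_j$. Lemma B.2 gives $EQ_k=\sum_jy_jp_j^2$ and

$$EW^2\le\Big(\sum_jy_jp_j\Big)^2+\sum_jp_j^2h_j^2r_j(1-r_j),$$

where $h_j^2r_j(1-r_j)=y_j(h_j-y_j)$.

Let $X'$ be the vector just after task $k$ is scanned, and condition on the run up to that point. By Lemma B.1, $P_k$ has conditional mean $W$, and at most one of its terms is still random. Its conditional variance is therefore $\sum_jp_j^2X'_j(1-X'_j)$, a sum with at most one nonzero term. By (5),

$$EP_k^2\le EW^2+\frac14+\sum_jE\,\psi_{p_j}(X'_j).$$

Jensen's inequality gives $E[\psi_{p_j}(X'_j)\mid A]\le\psi_{p_j}(h_jA_j)=A_j\psi_{p_j}(h_j)$. Taking expectations completes the proof. ∎

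### B.4 An Inequality for One Task

Let $L=1.2506$. Then $L^2\ge\rho+\frac14$, and $\lambda(s)\ge L$ for all $s$.

**Lemma B.4.** *Let $p>0$, $h\in(0,1]$, $s\in[0,1]$ and $y=2sh/(2-h)$. Then*

$$p^2(1+h-y)+\frac{\psi_p(h)}h+2Lp\le\lambda(s)\,\gamma_1(p). \tag{6}$$

*Proof.* Write $\lambda=\lambda(s)$. For $p\le1$, dividing (6) by $p$ gives $p(1+h-y)+2L\le\lambda(p+2)$. This is affine in $p$ and holds at $p=0$, so it follows from the case $p=1$.

Assume from now on that $p\ge1$. Then $\gamma_1(p)=2p^2+1$, and with $g$ as in (4), inequality (6) is equivalent to

$$(2\lambda-2+y)\,p^2+\lambda+\frac{g(1-g)}h\ge2Lp. \tag{7}$$

For fixed $p$ and $h$, the left side is affine in $s$ between consecutive breakpoints of $\lambda$. It suffices to treat the six breakpoints. Let $q=2-h$, so that

$$y=\frac{4s}q-2s,\qquad h-y=2+2s-q-\frac{4s}q. \tag{8}$$

**The breakpoints $s\in\{0.71,1\}$.** By (8), $h-y\le2(1-\sqrt s)^2<0.05$. Concavity gives $\psi_p(h)\le p(p-1)h$. Since $\lambda=1.251$, inequality (6) follows from $0.452p^2+1.251\ge1.5012p$. This holds because $4\cdot0.452\cdot1.251>2.26>1.5012^2$.

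**The breakpoints $s\in\{0,0.2,0.25,0.45\}$.** By the AM–GM inequality, (7) holds whenever

$$(2\lambda-2+y)\Big(\lambda+\frac{g(1-g)}h\Big)\ge L^2. \tag{9}$$

*Case 1: $g=1/2$.* The second factor in (9) is $\lambda+\frac18+\frac{2-h}{8h}$, and $y\cdot\frac{2-h}{8h}=\frac s4$. By the Cauchy–Schwarz inequality, the square root of the product is at least

$$\sqrt{(2\lambda-2)(\lambda+1/8)}+\sqrt s/2 .$$

The following lower bounds show that this is at least $L$.

| $s$ | $(2\lambda-2)(\lambda+1/8)$ | Lower bound |
|---|---|---|
| $0$ | $1.693512$ | $1.3013$ |
| $0.2$ | $1.110032$ | $1.0535+0.2236$ |
| $0.25$ | $1.003428$ | $1.0017+0.25$ |
| $0.45$ | $0.8378$ | $0.9153+0.3354$ |

*Case 2: $g=ph<1/2$.* On $0<h\le\frac1{2p}$, the left side of (6) equals $p^2(2+h-y)+(2L-1)p$. On this interval $q\ge3/2$, so the derivative of $h-y$ with respect to $h$ is $1-4s/q^2>0$. The left side is thus largest at $h=\frac1{2p}$. There $g=1/2$, and Case 1 applies.

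*Case 3: $g=p(1-h)<1/2$.* Here $1-h\le g<1/2$, so $g(1-g)\ge h(1-h)$ and $q\in[1,3/2]$. The left side of (9) is at least

$$G(q)=\Big(2(\lambda-1-s)+\frac{4s}q\Big)(\lambda-1+q).$$

- For $s=0$, we have $G(q)\ge G(1)=1.032\cdot1.516>1.5645>L^2$.
- For $s=0.2$ and $s=0.25$, we have $\lambda-1-s>0$, and the Cauchy–Schwarz inequality gives
$$\sqrt{G(q)}\ge\sqrt{2(\lambda-1-s)(\lambda-1)}+2\sqrt s .$$
For $s=0.2$, this is $\sqrt{0.126882}+2\sqrt{0.2}>0.3562+0.8944=L$. For $s=0.25$, it is $\sqrt{0.062928}+1>1.2508>L$.
- For $s=0.45$, we have $\lambda-1-s<0$. Up to a constant, $G(q)$ equals $2(\lambda-1-s)q+4s(\lambda-1)/q$, which is decreasing. Hence $G(q)\ge G(3/2)=0.89\cdot1.795>1.59>L^2$. ∎

### B.5 Proof of Theorem 3.2

After meeting $t$ we have $\Lambda(r_j)=\rho\,(1-\sum_{t'\le t}x_{t'j})_+$. Thus $r_j=0$ at the end, and every task has been assigned by Lemma B.2. A task with $A_j=0$ or $x_j=0$ starts the meeting with $X_j=0$. So no task is assigned twice, or at a meeting where it is not allowed.

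Fix a meeting and a task with $y_j>0$. Let $s_j=(r_j+r'_j)/2$. Then $s_j=r_j(2-h_j)/2$, so $y_j=2s_jh_j/(2-h_j)$. By step 1 and the convexity of $\lambda$,

$$\rho x_j\ge\int_{r'_j}^{r_j}\lambda(s)\,ds\ge y_j\lambda(s_j). \tag{10}$$

In particular $y_j\le\rho x_j$. The expected delay term of (1) is therefore at most $\rho$ times the delay term of (2).

Now fix a prefix $k$, and take all sums over $j\le k$. If $\sum_jy_jp_j=0$, the prefix contributes nothing. Otherwise let $\tau=\sum_jy_jp_j/L$. We claim that

$$E[P_k^2+Q_k]\le\rho\Big(\sum_jx_j\gamma_\tau(p_j)-\tau^2\Big). \tag{11}$$

Both sides are homogeneous of degree two in $(p,\tau)$. We may therefore choose the unit so that $\tau=1$ and $\sum_jy_jp_j=L$.

For a task with $y_j>0$, multiply (6) by $y_j=r_jh_j$ and apply (10). This gives

$$y_jp_j^2(1+h_j-y_j)+r_j\psi_{p_j}(h_j)\le\rho x_j\gamma_1(p_j)-2Ly_jp_j .$$

The same inequality is trivial when $y_j=0$. Lemma B.3 now yields

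$$E[P_k^2+Q_k]\le L^2+\frac14+\rho\sum_jx_j\gamma_1(p_j)-2L^2\le\rho\Big(\sum_jx_j\gamma_1(p_j)-1\Big),$$

because $L^2\ge\rho+\frac14$. This proves (11). Multiply (11) by $\Delta_k$, sum over $k$, and compare (1) with (2). ∎

## Appendix C: Proof of Theorem 4.1

Each set $S^\ell(v)$ depends only on $v$ and the samples. The rule at the last meeting ensures $\sum_tx_{tj}\ge1$. Hence CPI is a fractional policy.

For the analysis, suppose that the samples for all pairs $(\ell,v)$ are drawn in advance, independently of each other and of the true scenario $\omega$. Expectations are over the samples and $\omega$.

*Step 1 (selecting a set).* We use a dynamic program of the kind known for scheduling with rejection [25]. Let $\beta=1+\epsilon/(2n)$. Define $\tilde c_v(S)$ like $c_v(S)$, except that the running load is rounded up to a power of $\beta$ after each task of $S$. Since $\beta^n\le1+\epsilon$, we have $c_v\le\tilde c_v\le(1+\epsilon)c_v$.

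There are $O(n\epsilon^{-1}\log(2n\max_jp_{vj}))$ possible rounded loads. Scanning $R^\ell(v)$ in Smith order, with the rounded load as the state, maximizes $(1-\epsilon)\hat\pi(S)-\tilde c_v(S)$ in polynomial time. The maximizer satisfies (3).

*Step 2 (sampling error).* Since $0\le Y_j^\ell\le1/\epsilon$, every price multiplier lies in $[1-\epsilon,1+\eta]$. Hence $0<z_j^\ell\le e^{\eta K}$. The function $z^\ell$ depends only on samples of earlier rounds. For each $v$, the variance bound for an empirical mean therefore gives

$$E\,|\hat\pi_j^\ell(v)-\pi_j^\ell(v)|\le e^{\eta K}/\sqrt M\le\epsilon/m .$$

The expected total error of one round, over all tasks and all meetings of $\omega$, is at most $\epsilon n\le\epsilon\,OPT$.

*Step 3 (one round).* Let $C^\ell=E\sum_tc_{\omega_t}(S^\ell(\omega_t))$. Fix a deterministic policy $S^*$ of finite cost $C^*$, and omit the index $\ell$. Apply (3) with $S'=S^*(v)\cap R(v)$. Since $c_v$ is monotone,

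$$(1-\epsilon)\pi(S(v))-c_v(S(v))\ge(1-\epsilon)\pi(S')-(1+\epsilon)c_v(S^*(v))-\sum_j|\hat\pi_j-\pi_j| .$$

Put $v=\omega_t$, sum over $t$, and take expectations. Given the samples, the sets $S(v)$ and $S'$ are determined by $v$. We may thus replace $\pi_j(\omega_t)$ by $z_j(\omega)$ in $\pi(S(v))$ and $\pi(S')$.

If $Y_j(\omega)<1/\epsilon$, then $j\in R(\omega_t)$ at the meeting where $S^*$ assigns $j$. Otherwise $\epsilon Y_j(\omega)=1$. In both cases, $j$ lies in $S'$ at no fewer than $1-\epsilon Y_j(\omega)$ meetings. With Step 2,

$$(1-\epsilon)E\sum_jz_jY_j-C\ge(1-\epsilon)E\sum_jz_j(1-\epsilon Y_j)-(1+\epsilon)C^*-\epsilon\,OPT .$$

Collect the terms in $Y_j$, use $(1-\epsilon)(1+\epsilon)\le1$, and let $C^*$ tend to $OPT$. We obtain

$$E\sum_jz^\ell_j(1-\epsilon-Y^\ell_j)\le(1+2\epsilon)OPT-C^\ell. \tag{12}$$

*Step 4 (all rounds).* Let $Z^\ell=E\sum_jz^\ell_j$, so that $Z^1=n\le OPT$. The left side of (12) equals $(Z^{\ell+1}-Z^\ell)/\eta$. Summing over $\ell$ and using $\eta K\ge1/\epsilon$ gives

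$$\frac{Z^{K+1}}{\eta K}+\frac1K\sum_\ell C^\ell\le(1+3\epsilon)OPT. \tag{13}$$

*Step 5 (coverage).* Let $\mathcal E$ be the event that $\sum_\ell Y^\ell_j<(1-4\epsilon)K$ for some task $j$. This is exactly the event in which $x_m$ is replaced.

For $Y\in[0,1/\epsilon]$, the number $u=\eta(1-\epsilon-Y)$ satisfies $|u|\le\epsilon$ and $u^2\le\eta^2(1+Y^2)\le\eta\epsilon(1+Y)$. Hence

$$\ln(1+u)\ge u-u^2\ge\eta\big(1-2\epsilon-(1+\epsilon)Y\big).$$

Let $\kappa=\epsilon^3K\ge8\ln(U/\epsilon)$. On $\mathcal E$, some task has

$$\ln z_j^{K+1}\ge\eta K\big(1-2\epsilon-(1+\epsilon)(1-4\epsilon)\big)\ge\kappa .$$

By (13), $Z^{K+1}\le2\eta KU=2\kappa U/\epsilon$. Markov's inequality and $\kappa\le e^{\kappa/2}$ give

$$\Pr[\mathcal E]\le\frac{2U}{\epsilon}\,e^{-\kappa/2}\le2(\epsilon/U)^3\le(\epsilon/U)^2 .$$

*Step 6 (cost).* Before the replacement, $x_t$ is $(1-4\epsilon)^{-1}$ times the average of the vectors $\mathbf 1_{S^\ell(\omega_t)}$. By Lemma 2.1 and (13), the expected total $F$-value of these $x_t$ is at most $(1+3\epsilon)(1-4\epsilon)^{-2}OPT$. By the Cauchy–Schwarz inequality, the replacement adds at most

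$$E[c_\omega(\mathcal J)\mathbf 1_{\mathcal E}]\le U\sqrt{\Pr[\mathcal E]}\le\epsilon\le\epsilon\,OPT .$$

This proves the cost bound.

*Step 7 (running time).* For an explicit list, the number of histories and the number $K$ of rounds are polynomial. Each round processes the histories in order of length, and all prices have polynomial encoding length.

With a simulator, we draw the samples for $(\ell,v)$ when they are first needed and store them. This does not change their distribution. Let $T_\ell$ bound the work needed to evaluate $S^1,\dots,S^\ell$ on all prefixes of one history.

The first $\ell-1$ rounds take one recursive evaluation. Round $\ell$ needs $z^\ell$ on at most $mM$ sampled scenarios, and on each of them $z^\ell$ is determined by $S^1,\dots,S^{\ell-1}$ on its prefixes. Hence

$$T_\ell\le(mM+1)\,T_{\ell-1}+mM\cdot\mathrm{poly},$$

where poly is polynomial in $n$, $m$, $K$, $1/\epsilon$ and the encoding length of a scenario. Since $M=N^{O(1/\epsilon)}$ and $K=O(\epsilon^{-3}\log N)$, the total work over the $m$ meetings is $N^{O(\epsilon^{-4}\log N)}\cdot\mathrm{poly}$. The same recurrence without the factor poly bounds the number of simulator calls. ∎
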